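\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{lem}[Thm]{Lemma}
\newtheorem{pro}[Thm]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[Nowhere smooth equilibria in a PB problem]
{Nowhere smooth equilibria in a Poisson--Boltzmann problem with rationally independent ion diameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ali, Bohinc, Mart\'{\i}nez and Maset proved that the free energy of a solution of spherical ions between two equally charged planes has a unique minimum, which is essentially bounded. We study how far this regularity can be improved. The concentrations of the spherical ions are always of class $C^{3,1}$, and they are piecewise analytic if the diameters are commensurable. Suppose instead that there are $m\geq2$ types of spherical ions with rationally independent diameters, and that the distance $D$ between the planes exceeds the sum of the two smallest diameters. Then, for all valences, bulk concentrations and surface charges, the minimal free energy is $C^\infty$ on no interval of such distances. Moreover, for all but countably many such $D$, no concentration is $C^\infty$ on any interval. For $m=2$ the threshold on $D$ is sharp. If $D$ is at least the sum of the smallest and the largest diameter, and a Diophantine condition valid almost everywhere holds, then the best error attainable by piecewise polynomials with $M$ coefficients, free knots and free degrees is $\exp(-\Theta(M^{1/m}\log M))$.
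\end{abstract}

\maketitle

\section{Introduction}

The force between two charged surfaces in an ionic solution depends on the size of the ions. A simple way to include size in a Poisson--Boltzmann (PB) problem is to spread the charge of each ion over a sphere, which may overlap other ions but may not penetrate the surfaces. Mean-field models with spread charges have been used to describe like-charge attraction \cite{MB,BSM} and charge inversion and layering \cite{Frydel,deSouza}. They lead to integro-differential equations, which are solved numerically.

Ali, Bohinc, Mart\'{\i}nez and Maset \cite{ABMM} consider any number of types of such ions, with arbitrary radii, between two parallel planes at a distance $D$. They prove that the free energy has a unique minimum and that the equilibrium concentrations belong to $L^\infty$. They then discretize the minimization problem, and they obtain the pressure by differentiating the minimal free energy $F^{\min}(D)$ numerically. The accuracy that such computations can reach depends on the smoothness of the concentrations and of $F^{\min}$. For point-like ions both are analytic. For the spherical ions model we know of no regularity result beyond \cite{ABMM}.

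Our aim is to find the limits of this regularity. Let $L_1\leq\dots\leq L_m$ be the diameters of the spherical ions, with $D>L_m$. Point-like ions may also be present. The following statements hold for all valences, bulk concentrations and surface charges.

\begin{itemize}
\item The concentrations of the spherical ions are of class $C^{3,1}$. If $m\geq2$, the diameters are rationally independent, $D>L_1+L_2$, and $D$ is not an integer combination of the diameters, then they are not all of class $C^4$, and \emph{no concentration is $C^\infty$ on any interval} (Theorem~\ref{ThProfiles}).
\item If $m\geq2$ and the diameters are rationally independent, then $F^{\min}$, and hence the pressure, is \emph{$C^\infty$ on no interval} of distances $D>L_1+L_2$ (Theorem~\ref{ThEnergy}).
\item If $m\geq2$, $D\geq L_1+L_m$, and $L_1,\dots,L_m,D$ satisfy the Diophantine condition \eqref{dio}, then every approximation by piecewise polynomials with $M$ coefficients has error at least $\exp(-CM^{1/m}\log M)$ for large $M$, both in the concentrations and in the free energy. This is optimal up to the constant $C$ (Theorem~\ref{ThApprox}).
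\end{itemize}
If the diameters are commensurable, or if $m=2$ and $D<L_1+L_2$, then the concentrations are piecewise analytic and $F^{\min}$ is analytic outside a discrete set. So for two incommensurable sizes the transition takes place exactly at $D=L_1+L_2$.

The singularities originate at the planes and travel by steps of one diameter. This is the mechanism of the \emph{breaking points} of delay differential equations \cite{BZ}, except that here the steps go in both directions. For linear differential-difference equations with shifts in the highest derivatives, Skubachevskii \cite{Sk92,Sk97} showed that incommensurable shifts can destroy smoothness on a dense set, and Ivanova \cite{Iv19,Iv23} studied the alternative between finite and infinite orbits of the boundary. These are the closest earlier works, and we use the same alternative. Our equation is nonlinear, each step gains four derivatives, and singularities created by ions of opposite signs can cancel. We therefore compute the jumps exactly, as sums over shortest paths in a graph, and we find a dense set of points where all the terms have the same sign.

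The function $F^{\min}$ needs a further argument, because the breaking points generated by the two planes move through each other as $D$ varies. We expand the potential in $D$ only up to half of the required order, and we recover the other half from the variational principle. In smooth perturbation theory this device is known as Wigner's $2n+1$ rule (see \cite{Gonze}). Approximation with free knots and free degrees was studied by DeVore and Scherer \cite{DS} and by Gui and Babu\v{s}ka \cite{GB}, who found the rate $\exp(-c\sqrt M)$ for one algebraic singularity. Here the rate is set by the number of ion sizes.

Section~2 recalls the minimization problem and introduces the potential. Section~3 describes the breaking points. Sections~4 and~5 treat the regularity of the minimum and of the minimal free energy, and Section~6 treats approximation. Examples are given in Section~7 and conclusions in Section~8. The appendix contains an inequality for polynomials.

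\section{The minimization problem}

\subsection{The spherical ions model}

The planes are at $x=0$ and $x=D$, and each carries $\sigma\in\mathbb R$ elementary charges per unit area. There are $N\geq2$ types of ions, with valences $Z_i\neq0$ and bulk concentrations $n_{i0}>0$ such that $\sum_iZ_in_{i0}=0$. The types $1,\dots,m$, where $m\geq1$, are spheres of diameters $0<L_1\leq\dots\leq L_m$. The remaining types, if any, are point-like and have $L_i=0$. We always assume $D>L_m$, and we put
\[
z_i=Z_i/L_i\quad(i\leq m),\qquad \mathbb L=\mathbb ZL_1+\dots+\mathbb ZL_m .
\]

The unit of length is $4\pi l_B$, where $l_B$ is the Bjerrum length. We locate an ion by its leftmost point. Thus the concentration $n_i$ of the centers is replaced by $v_i(x)=n_i(x+L_i/2)$, which is defined on $I_i=[0,D-L_i]$ and extended by zero. The charge density and the electric field are
\[
\rho_v(x)=\sum_{i\leq m}z_i\int_{x-L_i}^xv_i(s)\,ds+\sum_{i>m}Z_iv_i(x),\qquad
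E_v(x)=\sigma+\int_0^x\rho_v(s)\,ds .
\]
With $\nu(s)=s\log s-s+1$, the free energy per unit area, in units of $k_BT$, is
\[
F(v)=\sum_{i=1}^N\int_{I_i}n_{i0}\,\nu\Big(\frac{v_i}{n_{i0}}\Big)dx+\frac12\int_0^DE_v^2\,dx .
\]
We call $v$ \emph{admissible} if $v_i\in L^2(I_i)$ and $v_i\geq0$ for all $i$, and the electroneutrality condition $E_v(D)=-\sigma$ holds. Up to a change of units, the problem MP of \cite{ABMM} is to minimize $F$ over the admissible $v$. We denote its minimum by $u$, and we write $F^{\min}(D)=F(u)$.

Positive constants $c$ and $C$ may depend on all the data of the model.

\subsection{The potential}

The passage from concentrations to the potential by convex duality is standard. We include it because we need a stability estimate, and because it is convenient to take a primitive of the potential as the unknown. Let $X_D=\{\Psi\in H^2(0,D):\Psi(0)=0\}$. For $\Psi\in X_D$ and $x\in I_i$, put
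\[
U_i[\Psi](x)=\begin{cases}
n_{i0}\exp\big(z_i(\Psi(x)-\Psi(x+L_i))\big),&i\leq m,\\
n_{i0}\exp(-Z_i\Psi'(x)),&i>m,
\end{cases}
\]
and let
\[
G_D(\Psi)=\frac12\int_0^D(\Psi'')^2dx+\sum_{i=1}^N\int_{I_i}U_i[\Psi]\,dx-\sigma\big(\Psi'(0)+\Psi'(D)\big).
\]

\begin{pro}\label{PrDual}
The functional $G_D$ has a unique minimum $\Phi$ on $X_D$, and $G_D''(\Phi)$ is coercive. We have $u_i=U_i[\Phi]$, $E_u=-\Phi''$ and
\begin{equation}\label{value}
F^{\min}(D)=\sum_{i=1}^Nn_{i0}(D-L_i)-G_D(\Phi).
\end{equation}
For every admissible $v$,
\begin{equation}\label{gap}
F(v)-F(u)=\sum_{i=1}^N\int_{I_i}u_i\,\nu\Big(\frac{v_i}{u_i}\Big)dx+\frac12\int_0^D(E_v-E_u)^2dx .
\end{equation}
Finally, uniformly for $D$ in a compact subset of $(L_m,\infty)$ and $\|\Psi\|_{H^2}$ bounded,
\begin{equation}\label{stab}
0\leq G_D(\Psi)-G_D(\Phi)\leq C\,\|G_D'(\Psi)\|_{X_D^*}^2 .
\end{equation}
\end{pro}

\begin{proof}
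Let $a=\Psi'(0)$ and $b=\sqrt D\,\|\Psi''\|_2$, so that $|\Psi'-a|\leq b$. There is a type $i$ with $Z_ia\leq0$, and for this type $U_i[\Psi]\geq n_{i0}\exp(|Z_i|(|a|-b))$. The sum in $G_D$ is therefore at least $(2|\sigma|+1)(|a|-b)-C$. Hence
\[
G_D(\Psi)\geq \frac{b^2}{2D}+|a|-Cb-C,
\]
and $G_D$ is coercive. For $\Psi$ in a bounded set and $\omega\in X_D$,
\[
G_D''(\Psi)[\omega,\omega]\geq\int_0^D(\omega'')^2dx+c\int_{I_1}(\omega(x+L_1)-\omega(x))^2dx\geq c'\|\omega\|_{H^2}^2 ,
\]
because $|\omega(x+L_1)-\omega(x)-L_1\omega'(0)|\leq L_1\sqrt D\|\omega''\|_2$. These bounds are locally uniform in $D$. They give the existence and uniqueness of $\Phi$, a bound for its norm, and
\[
G_D(\Phi)\geq G_D(\Psi)-\|G_D'(\Psi)\|\,\|\Phi-\Psi\|+c\|\Phi-\Psi\|^2 ,
\]
which implies \eqref{stab}.

Now define $u_i=U_i[\Phi]$ and $\phi=\Phi'$. The equation $G_D'(\Phi)=0$ says that
\[
\int_0^D\phi'\eta'\,dx=\int_0^D\rho_u\eta\,dx+\sigma(\eta(0)+\eta(D)),\qquad\eta\in H^1(0,D).
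\]
Thus $-\phi''=\rho_u$, $\phi'(0)=-\sigma$ and $\phi'(D)=\sigma$. So $E_u=-\phi'$ and $u$ is admissible. For admissible $v$, Fubini's theorem and an integration by parts give
\[
\sum_{i=1}^N\int_{I_i}v_i\log\frac{u_i}{n_{i0}}\,dx=-\int_0^D\phi\rho_v\,dx=\sigma(\phi(0)+\phi(D))-\int_0^DE_uE_v\,dx .
\]
Taking $v=u$ shows that $F(u)$ is the right-hand side of \eqref{value}. The same formula, together with
\[
n_{i0}\nu(v_i/n_{i0})-n_{i0}\nu(u_i/n_{i0})=u_i\nu(v_i/u_i)+(v_i-u_i)\log(u_i/n_{i0}),
\]
gives \eqref{gap}. In particular, $u$ is the minimum of MP.
\end{proof}

Each $u_i$ is continuous and positive on $I_i$. Since $\Phi'''=-\rho_u$, we have $\Phi\in C^3([0,D])$ and, except at the points $L_i$ and $D-L_i$,
\begin{equation}\label{eq4}
\Phi''''(x)=-\sum_{i>m}Z_iu_i'(x)+\sum_{i\leq m}z_i\big(u_i(x-L_i)-u_i(x)\big).
\end{equation}

\section{The breaking points}

\subsection{Orders and levels}

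A function $f$ on a compact interval is \emph{piecewise $C^k$} if the interval splits into finitely many subintervals, in the interior of each of which $f$ agrees with a function of class $C^k$ up to the endpoints. We call $f$ \emph{tame} if it is piecewise $C^k$ for every $k$. The subdivision may depend on $k$. Derivatives of tame functions are taken piecewise.

A tame function has one-sided derivatives of all orders at every point. At an interior point $x$ we define the jumps and the \emph{order} by
\[
[f^{(j)}](x)=f^{(j)}(x+)-f^{(j)}(x-),\qquad \ord_xf=\inf\{j\geq0:[f^{(j)}](x)\neq0\}.
\]
The order of a smooth function of $f_1,\dots,f_n$ is at least the smallest of their orders. A differentiation lowers the order by at most one. If the order exceeds $k$ throughout the interior of an interval, then $f$ is $C^k$ on that interval. If $\ord_xf\geq s\geq1$, then
\begin{equation}\label{chain}
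[(e^f)^{(s)}](x)=e^{f(x)}[f^{(s)}](x).
\end{equation}

Consider the graph with vertex set $[0,D]$ which has, for each $i\leq m$ and $x\in I_i$, an edge $e$ \emph{of type $i$} joining $x$ and $x+L_i$. We give this edge the weight
\[
w(e)=z_i^2u_i(x).
\]
The weights are bounded below by a positive constant. For a path $\gamma$, let $w(\gamma)$ be the product of the weights of its edges. Let $z(\gamma)$ and $z^*(\gamma)$ be the numbers $z_i$ belonging to the types of its first and last edge.

The \emph{level} $\ell(x)\in\{0,1,\dots,\infty\}$ is the least number of edges in a path from $\{0,D\}$ to $x$. The sets $B_k=\{x:\ell(x)\leq k\}$ are finite, and the points of $B=\bigcup_kB_k$ are the \emph{breaking points}.

\subsection{Facts about the derivatives}

The first proposition gives the lowest derivative that can jump at a breaking point, and the size of the jump.

\begin{pro}\label{PrJump}
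The functions $\Phi$ and $u_i$ are tame, and $\ord_x\Phi\geq4\ell(x)$ for all $x\in(0,D)$. If $\ell(x)<\infty$, then
\begin{equation}\label{jump}
J(x):=[\Phi^{(4\ell(x))}](x)=\sum_\gamma\frac{w(\gamma)}{z(\gamma)},
\end{equation}
where $\gamma$ runs over the paths with $\ell(x)$ edges from $\{0,D\}$ to $x$.
\end{pro}

\begin{proof}
If $\Phi$ is piecewise $C^k$, $k\geq3$, then the right-hand side of \eqref{eq4} is piecewise $C^{k-2}$, so $\Phi$ is piecewise $C^{k+2}$. Hence $\Phi$ and the $u_i$ are tame.

We show by induction that $\ord_x\Phi\geq\min\{4\ell(x),k\}$ for all $x$ and all even $k\geq4$. Since $\Phi\in C^3$, this holds when $k=4$ or $\ell(x)=1$. Assume it for $k$, and let $\ell(x)\geq2$. Then $x$ is none of the points $L_i$, $D-L_i$. So each term in the second sum of \eqref{eq4} either vanishes near $x$, or is a smooth function of the values of $\Phi$ near $x$ and near a neighbor $x'\in(0,D)$ of $x$. As $\ell(x')\geq\ell(x)-1$, the second sum has order at least $\min\{4\ell(x)-4,k\}$. The first sum has order at least $\min\{4\ell(x),k\}-2$. Therefore $\ord_x\Phi\geq\min\{4\ell(x),k+2\}$.

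If $\ell(x)=1$, a term of \eqref{eq4} jumps at $x$ only when the argument of some $u_i$, $i\leq m$, crosses an endpoint of $I_i$. This gives $z_iu_i(0)$ if $x=L_i$ and $z_iu_i(D-L_i)$ if $x=D-L_i$, in agreement with \eqref{jump}.

Let $\ell=\ell(x)\geq2$. We take the jump of the derivative of order $4\ell-4$ in \eqref{eq4}. The first sum does not contribute, and $[\Phi^{(4\ell-4)}](x)=0$. By \eqref{chain}, the term $z_iu_i(x-L_i)$ contributes $z_i^2u_i(x-L_i)[\Phi^{(4\ell-4)}](x-L_i)$, and the term $-z_iu_i(x)$ contributes $z_i^2u_i(x)[\Phi^{(4\ell-4)}](x+L_i)$, when the corresponding edges exist. Hence $J(x)=\sum w(e)J(x')$, summed over the edges $e$ joining $x$ to a point $x'$ of level $\ell-1$. Formula \eqref{jump} follows by induction on $\ell$.
\end{proof}

For an interior point $y$ of $I_i$ we deduce that
\begin{equation}\label{ordu}
\ord_yu_i\geq\begin{cases}4\min\{\ell(y),\ell(y+L_i)\},&i\leq m,\\ 4\ell(y)-1,&i>m.\end{cases}
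\end{equation}
In spite of the jumps, the one-sided derivatives grow no faster than those of an analytic function.

\begin{pro}\label{PrCauchy}
There are $A,\Lambda>0$ such that $|u_i^{(j)}(x\pm)|\leq A\Lambda^jj!$ for all $i$, $j$ and $x$.
\end{pro}

\begin{proof}
Let $\phi=\Phi'$, $E=E_u$ and $r=\rho_u-\sum_{i>m}Z_iu_i$. On their domains, the tame functions $\phi,E,r,u_1,\dots,u_N$ satisfy
\begin{gather*}
\phi'=-E,\qquad E'=r+\sum_{i>m}Z_iu_i,\qquad r'=\sum_{i\leq m}z_i\big(u_i-u_i(\cdot-L_i)\big),\\
u_i'=z_iu_i\big(\phi-\phi(\cdot+L_i)\big)\quad(i\leq m),\qquad u_i'=Z_iu_iE\quad(i>m).
\end{gather*}
Let $A_j$ be the supremum of $|f^{(j)}(x\pm)|/j!$ over these functions $f$, all points and both sides. By Leibniz's rule,
\[
(j+1)A_{j+1}\leq C\Big(A_j+\sum_{l=0}^jA_lA_{j-l}\Big),
\]
with $C$ independent of $j$. Induction gives $A_j\leq A_0\Lambda^j$ with $\Lambda=C(1+A_0)$.
\end{proof}

\subsection{Facts about the graph}

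We first identify two cases with finitely many breaking points. The threshold in the second is the one in the periodicity theorem of Fine and Wilf \cite{FW}.

\begin{pro}\label{PrFinite}
The set $B$ is finite if all the ratios $L_i/L_1$ are rational, and also if $m=2$ and $D<L_1+L_2$.
\end{pro}

\begin{proof}
In the first case $\mathbb L$ is discrete, and $B\subseteq\mathbb L\cup(D+\mathbb L)$. In the second case we may assume that $L_1/L_2$ is irrational. Let $T$ be the rotation $x\mapsto x+L_1$ modulo $L_1+L_2$ on $[0,L_1+L_2)$. Every edge has the form $\{x,Tx\}$. Every orbit of $T$ enters $(D,L_1+L_2)$ in both directions, so every connected component of the graph is finite.
\end{proof}

The terms in \eqref{jump} have the signs of the valences, so they may cancel. The next two propositions provide many points at which they do not. If $L_1,\dots,L_m$ are rationally independent, then
\begin{equation}\label{l1}
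\text{every path from $0$ to $\textstyle\sum_ib_iL_i$, $b_i\in\mathbb Z$, has at least $\textstyle\sum_i|b_i|$ edges.}
\end{equation}

\begin{pro}\label{PrPaths}
Let $L_1,\dots,L_m$ be rationally independent, let $2\leq q\leq m$ and $D\geq L_1+L_q$. Suppose that
\begin{equation}\label{pure}
x=a_1L_1-a_2L_2-\dots-a_qL_q\in(0,D],
\end{equation}
with integers $a_j\geq0$, and put $|a|=a_1+\dots+a_q$. Then $x$ is joined to $0$, the shortest paths from $0$ to $x$ have $|a|$ edges, and they all begin with an edge of type $1$. If $x=D$, they also end with an edge of type $1$.
\end{pro}

\begin{proof}
We have to order $a_1$ steps $+L_1$ and $a_j$ steps $-L_j$, $2\leq j\leq q$, so as to stay in $[0,D]$. Make one of the remaining negative steps whenever this does not lead below $0$, and make a positive step otherwise. If negative steps remain and none can be made, then the position is less than $L_q$. A positive step then remains, because $x>0$, and it leads to a point less than $L_1+L_q\leq D$. Once the negative steps are exhausted, the path increases to $x$.

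By \eqref{l1} this path is a shortest one. By rational independence, every shortest path uses the same steps in some order. A step leaving $0$ or arriving at $D$ is positive, so it is $+L_1$.
\end{proof}

Put $H_1=(0,D-L_1)$ and $H_i=(L_i,D)$ for $2\leq i\leq N$. For $x\in H_i$, define an interior point of $I_i$ by $y_1(x)=x$ and $y_i(x)=x-L_i$ for $i\geq2$.

\begin{pro}\label{PrNoCancel}
In the setting of Proposition~\ref{PrPaths}, assume $D\notin\mathbb L$. There is $\kappa\in(0,1)$ with the following property. If $x\in H_i$ has the form \eqref{pure}, then the order $s$ of $u_i$ at $y=y_i(x)$ is $4|a|$ for $i\leq m$ and $4|a|-1$ for $i>m$, and
\[
\big|[u_i^{(s)}](y)\big|\geq\kappa^{|a|}.
\]
\end{pro}

\begin{proof}
No path joins $D$ to a point of $\mathbb L$, so $\ell(x)=|a|$. Every term of \eqref{jump} has $z(\gamma)=z_1$. Hence $|J(x)|\geq(\min w)^{|a|}/|z_1|$.

For $i>m$, the jump of $u_i^{(4|a|-1)}$ at $x$ is $-Z_iu_i(x)J(x)$, by \eqref{chain}. For $i\leq m$, one end of the edge $\{y,y+L_i\}$ is $x$. The other end is $x+L_1$ if $i=1$ and $x-L_i$ otherwise, and its level is at least $|a|+1$ by \eqref{l1}. So the jump of $u_i^{(4|a|)}$ at $y$ is $\pm z_iu_i(y)J(x)$. The lower derivatives do not jump, by \eqref{ordu}.
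\end{proof}

\section{Regularity of the minimum}

We can now describe the regularity of the concentrations. \emph{Piecewise analytic} means analytic up to the endpoints on each of finitely many subintervals.

\begin{Thm}\label{ThProfiles}
The minimum $u$ of MP has the following properties.
\begin{itemize}
\item[a)] $u_i\in C^{3,1}(I_i)$ for $i\leq m$, and $u_i\in C^{2,1}(I_i)$ for $i>m$.
\item[b)] If all the ratios $L_i/L_1$ are rational, or if $m=2$ and $D<L_1+L_2$, then every $u_i$ is piecewise analytic.
\item[c)] Let $m\geq2$, let $L_1,\dots,L_m$ be rationally independent, and let $D>L_1+L_2$ with $D\notin\mathbb L$. Then no $u_i$ is of class $C^\infty$ on any open subinterval of $I_i$. Moreover, $u_1\notin C^4(I_1)$, and $u_i\notin C^3(I_i)$ for $i>m$.
\end{itemize}
\end{Thm}

\begin{proof}
Part a) holds because $\Phi\in C^{3,1}$, by \eqref{eq4}.

In b), the set $B$ is finite by Proposition~\ref{PrFinite}, and a point $y\in I_i$ belongs to $B$ if and only if $y+L_i$ does. By \eqref{ordu}, $u_i$ is $C^\infty$ between consecutive points of $B$. By Proposition~\ref{PrCauchy}, it is analytic there up to the endpoints.

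In c), the numbers $a_1L_1-a_2L_2$ with integers $a_1,a_2\geq0$ are dense in $\mathbb R$, since $L_1/L_2$ is irrational. Proposition~\ref{PrNoCancel}, with $q=2$, shows that $u_i$ has finite order on a dense subset of $I_i$. For the last assertion take $x=L_1$, which belongs to $H_1$ and to $H_i$ for $i>m$.
\end{proof}

\section{Regularity of the minimal free energy}

We now vary the distance between the planes, keeping the other data fixed. We look for singularities of $F^{\min}$ at the distances for which a path in the graph joins the two planes.

\subsection{Moving the right plane}\label{move}

Fix $D$ and an integer $p\geq1$ such that
\begin{equation}\label{far}
\text{no path from $0$ to $D$ has fewer than $2p+1$ edges.}
\end{equation}
The graph, the levels, the weights and $\Phi$ refer to this $D$. By \eqref{far}, $B_p$ is the disjoint union of the set $B^0$ of points within $p$ edges of $0$ and the set $B^D$ of points within $p$ edges of $D$. Choose $\theta\in C^\infty([0,D])$ equal to $0$ near $B^0$ and to $1$ near $B^D$. For small $|t|$, the map
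\[
\chi_t(x)=x+t\theta(x)
\]
is a diffeomorphism from $[0,D]$ onto $[0,D+t]$. It fixes $L_i$ and sends $D-L_i$ to $D+t-L_i$.

For $\lambda=\pm L_i$, $i\leq m$, let $I(\lambda)=\{x\in[0,D]:x+\lambda\in[0,D]\}$. The deformed shift
\[
\tau_\lambda^t(x)=\chi_t^{-1}(\chi_t(x)+\lambda)
\]
maps $I(\lambda)$ onto $I(-\lambda)$, and its inverse is $\tau^t_{-\lambda}$. If one end of an edge has level less than $p$, then both ends lie in $B^0$ or both lie in $B^D$. Hence
\begin{equation}\label{rigid}
\min\{\ell(x),\ell(x+\lambda)\}<p\quad\Longrightarrow\quad
\theta=\theta(\cdot+\lambda)\ \text{ and }\ \tau_\lambda^t=\cdot+\lambda\ \text{ near }x,
\end{equation}
in a neighborhood independent of $t$.

For $\Psi\in X_D$ put $G^t(\Psi)=G_{D+t}(\Psi\circ\chi_t^{-1})$. Then
\begin{equation}\label{Gt}
G^t(\Psi)=Q^t(\Psi)+\sum_{i\leq m}n_{i0}\int_{I_i}e^{z_i\Psi}\,\big(e^{-z_i\Psi}\circ\tau^t_{L_i}\big)\,\chi_t'\,dx,
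\end{equation}
where
\[
Q^t(\Psi)=\int_0^D\Big(\frac{((\Psi'/\chi_t')')^2}{2\chi_t'}+\chi_t'\sum_{i>m}n_{i0}e^{-Z_i\Psi'/\chi_t'}\Big)dx-\sigma(\Psi'(0)+\Psi'(D)).
\]
The deformed shifts preserve the measure $\chi_t'\,dx$. So the differential of $G^t$ is
\begin{equation}\label{dGt}
(G^t)'(\Psi)[\omega]=\int_0^D(\alpha\omega''+\beta\omega'+\zeta\omega)\,dx-\sigma(\omega'(0)+\omega'(D)),
\end{equation}
where $\alpha$ and $\beta$ are smooth functions of $(t,x,\Psi',\Psi'')$ and
\begin{equation}\label{zeta}
\zeta=\chi_t'\sum_{i\leq m}\sum_\pm(\pm z_i)\,n_{i0}\,\mathbf 1_{I(\pm L_i)}\,e^{\pm z_i\Psi}\,\big(e^{\mp z_i\Psi}\circ\tau^t_{\pm L_i}\big).
\end{equation}

\subsection{Three lemmas}

The first lemma expands a deformed shift in powers of $t$.

\begin{lem}\label{LeShift}
Let $n\geq0$, and let $f$ be tame on $[0,D]$, with order at least $n$ at every point of level at least $p$. Then
\[
f\circ\tau^t_\lambda=f(\cdot+\lambda)+\sum_{k=1}^nt^kf_k+O(|t|^{n+1})\quad\text{in }L^1(I(\lambda)),
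\]
where $f_k$ is tame and has order at least $n-k$ everywhere.
\end{lem}

\begin{proof}
By \eqref{rigid}, $f\circ\tau_\lambda^t$ does not depend on $t$ near the finitely many $x$ with $\ell(x+\lambda)<p$. The other points are mapped into intervals on which $f\in W^{n,\infty}$ and $f^{(n)}$ has bounded variation. There we use Taylor's formula in $t$ with integral remainder. The coefficient $f_k$ is a combination of $f'(\cdot+\lambda),\dots,f^{(k)}(\cdot+\lambda)$ with smooth coefficients, which vanish near the exceptional points. So it has order at least $n-k$. A function of bounded variation changes by $O(|t|)$ in $L^1$ when its argument is displaced by $O(|t|)$. Hence the $n$-th derivative of $f\circ\tau^t_\lambda$ in $t$ differs from its value at $t=0$ by $O(|t|)$ in $L^1$, which gives the remainder.
\end{proof}

The second lemma constructs an approximate minimum of $G^t$. For $j\geq0$ and $x\in(0,D)$ put
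\[
o_j(x)=\min\{4\ell(x),\,4p+4-j\}.
\]
This is non-increasing in $j$, it changes by at most $4$ along an edge, and it is at least $4$ for $j\leq4p$.

\begin{lem}\label{LeApprox}
There are tame functions $\Psi_0=\Phi,\Psi_1,\dots,\Psi_{4p}$ in $X_D$, with $\ord_x\Psi_j\geq o_j(x)$ for all $x\in(0,D)$, such that $\Psi^t=\sum_{j=0}^{4p}t^j\Psi_j$ satisfies
\[
\|(G^t)'(\Psi^t)\|_{X_D^*}=O(|t|^{4p+1}).
\]
\end{lem}

\begin{proof}
By Proposition~\ref{PrJump}, $\Psi_0$ has the required order. First let $\Psi_1,\dots,\Psi_{4p}$ be arbitrary tame functions in $X_D$ with the required orders, and expand \eqref{dGt} at $\Psi=\Psi^t$ up to $t^{4p}$.

The functions $\alpha$, $\beta$ and $e^{\pm z_i\Psi^t}$ have Taylor expansions in $t$ with uniform remainders. The coefficients of $t^j$ involve only $\Psi_0,\dots,\Psi_j$. They have order at least $o_j-2$ for $\alpha$ and $\beta$, and at least $o_j$ for the exponentials.

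Let $h_l$ be the coefficient of $t^l$ in $e^{\mp z_i\Psi^t}$. At points of level at least $p$ its order is at least $4p-l$, so Lemma~\ref{LeShift} applies to it with $n=4p-l$. Thus $e^{\mp z_i\Psi^t}\circ\tau_\lambda^t$ has an expansion with remainder $O(|t|^{4p+1})$ in $L^1$. Its coefficient of $t^j$ is $h_j(\cdot+\lambda)$ plus terms of order at least $4p-j$, so it has order at least $o_j-4$. The indicator functions in \eqref{zeta} jump only at points of level $1$, where $o_j-4=0$. Hence $\zeta$ has an expansion of the same kind, whose coefficient of $t^j$ has order at least $o_j-4$.

Since $G_D'(\Phi)=0$, we obtain
\[
(G^t)'(\Psi^t)[\omega]=\sum_{j=1}^{4p}t^j\Big(G_D''(\Phi)[\Psi_j,\omega]+\int_0^D(\alpha_j\omega''+\beta_j\omega'+\zeta_j\omega)\,dx\Big)+O(|t|^{4p+1}\|\omega\|_{H^2}).
\]
Here $\alpha_j,\beta_j,\zeta_j$ are the coefficients of $t^j$ computed with $\Psi_j$ replaced by $0$. They are tame, they depend only on $\Psi_0,\dots,\Psi_{j-1}$, and their orders are at least $o_j-2$, $o_j-2$ and $o_j-4$.

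We now choose the $\Psi_j$ in turn. Given $\Psi_0,\dots,\Psi_{j-1}$, the Lax--Milgram lemma gives $\Psi_j\in X_D$ for which the $j$-th bracket vanishes for all $\omega$. It remains to check that $\Psi_j$ is tame and has order at least $o_j$. With $b=\sum_{i>m}Z_i^2u_i$, we have in the sense of distributions on $(0,D)$
\begin{equation}\label{lin}
\Psi_j''''=(b\Psi_j')'+\sum_{e=\{x,x'\}}w(e)\big(\Psi_j(x')-\Psi_j(x)\big)-\alpha_j''+\beta_j'-\zeta_j ,
\end{equation}
where the sum runs over the edges at $x$. Since $\alpha_j$ and $\beta_j$ have order at least $2$, the last three terms form a tame function, of order at least $o_j-4$. The right-hand side is thus in $L^2$, and $\Psi_j\in C^3([0,D])$. If $\Psi_j$ is piecewise $C^k$, then it is piecewise $C^{k+2}$ by \eqref{lin}. So it is tame.

The function $b$ has order at least $4\ell-1$. The weights, as functions of $x$ extended by zero, have order at least $4\ell-4$. Suppose that $\Psi_j$ has order at least $\min\{o_j,k\}$ everywhere, as it does for $k=4$. Then the right-hand side of \eqref{lin} has order at least $\min\{o_j-4,k-2\}$, so $\Psi_j$ has order at least $\min\{o_j,k+2\}$. Induction on $k$ completes the proof.
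\end{proof}

The third lemma computes what happens when two singularities cross. We write $s_+^a$ for the function equal to $s^a$ for $s>0$ and to $0$ otherwise.

\begin{lem}\label{LeCross}
Let $f$ and $g$ be tame on $[0,D]$, let $i\leq m$, $L=L_i$ and $K\geq1$. Up to a polynomial in $t$ and a term $O(|t|^K)$, the integral $\int_{I_i}f\,(g\circ\tau^t_L)\,\chi_t'\,dx$ equals
\[
\sum_{x}\sum_{a,b=0}^K(-1)^{a+1}[f^{(a)}](x)\,[g^{(b)}](x+L)\,
\frac{\big((\theta(x)-\theta(x+L))\,t\big)_+^{a+b+1}}{(a+b+1)!}\,(1+O(t)).
\]
Here $x$ runs over the interior of $I_i$, and only finitely many terms are non-zero.
\end{lem}

\begin{proof}
The function $f$ is the sum of a $C^K$ function and of finitely many terms $[f^{(a)}](x_1)(\cdot-x_1)_+^a/a!$, with $a\leq K$ and $x_1\in(0,D)$. The same holds for $g$, and the integral is bilinear. If $g\in C^K$, the integral is a $C^K$ function of $t$. The same is true if $f\in C^K$, since the integral equals $\int_{I(-L)}(f\circ\tau^t_{-L})\,g\,\chi_t'\,dx$.

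It remains to take $f=(\cdot-x_1)_+^a/a!$ and $g=(\cdot-x_2)_+^b/b!$. In the variable $\xi=\chi_t(x)$, we integrate a smooth function of $(\xi,t)$ over the part of $[0,D+t-L]$ to the right of both $\xi_1=\chi_t(x_1)$ and $\xi_2=\chi_t(x_2)-L$. The positions of $\xi_1$ and $\xi_2$ relative to the endpoints do not depend on $t$. So the integral is smooth for small $|t|$ unless $x_2=x_1+L$.

In that case $\xi_1-\xi_2=(\theta(x_1)-\theta(x_2))t$, and the smooth integrand is
\[
\frac{(\xi-\xi_1)^a(\xi-\xi_2)^b}{a!\,b!}\,(1+O(t)).
\]
Its integral from $\xi_2$ to $D+t-L$ is smooth in $t$. When $\xi_1>\xi_2$ we must subtract its integral from $\xi_2$ to $\xi_1$, which is $(-1)^a(\xi_1-\xi_2)^{a+b+1}(1+O(t))/(a+b+1)!$.
\end{proof}

\subsection{The singularities of $F^{\min}$}

Together, the three lemmas give the leading singularity of $F^{\min}$ explicitly.

\begin{pro}\label{PrExpansion}
Assume \eqref{far}. There is a polynomial $P$ such that, as $t\to0$,
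\begin{equation}\label{expansion}
F^{\min}(D+t)=P(t)-S\,\frac{t_+^{8p+1}}{(8p+1)!}+O(|t|^{8p+2}),\qquad
S=\sum_\gamma\frac{w(\gamma)}{z(\gamma)\,z^*(\gamma)},
\end{equation}
where $\gamma$ runs over the paths with $2p+1$ edges from $0$ to $D$.
\end{pro}

\begin{proof}
Composition with $\chi_t$ is an isomorphism from $X_{D+t}$ to $X_D$, with uniform bounds in both directions. By \eqref{stab} and Lemma~\ref{LeApprox},
\[
\min G_{D+t}=G^t(\Psi^t)+O(|t|^{8p+2}).
\]
In \eqref{Gt}, the term $Q^t(\Psi^t)$ is smooth in $t$. For the term of type $i$, write
\[
e^{z_i\Psi^t}=\sum_{j=0}^{8p+1}t^jf_j+O(|t|^{8p+2}),\qquad
e^{-z_i\Psi^t}=\sum_{l=0}^{8p+1}t^lg_l+O(|t|^{8p+2}),
\]
with uniform remainders. The functions $f_j$ and $g_l$ are tame, of orders at least $o_j$ and $o_l$. We apply Lemma~\ref{LeCross} to each pair $f_j,g_l$, with $K=8p+2$.

A non-zero singular term has $\theta(x)\neq\theta(x+L_i)$. By \eqref{rigid}, both $x$ and $x+L_i$ then have level at least $p$. The degree of this term in $t$ is $(j+a)+(l+b)+1$, where $a\geq o_j(x)$ and $b\geq o_l(x+L_i)$. Now
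\[
j+a\geq\min\{4\ell(x)+j,\,4p+4\}\geq4p,
\]
and $j+a=4p$ forces $j=0$ and $\ell(x)=p$. The same holds for $l+b$. So every singular term is $O(|t|^{8p+2})$, except those with $j=l=0$ and $a=b=4p$ for which the edge $e=\{x,x+L_i\}$ joins $B^0$ to $B^D$.

For such an edge, \eqref{chain} gives
\[
n_{i0}\,[f_0^{(4p)}](x)\,[g_0^{(4p)}](x+L_i)=-w(e)J(x)J(x+L_i).
\]
Moreover, $\theta(x)-\theta(x+L_i)=\pm1$ and $(-t)_+^{8p+1}=t_+^{8p+1}-t^{8p+1}$. For either sign, and up to a polynomial and $O(|t|^{8p+2})$, the edge contributes
\[
w(e)J(x)J(x+L_i)\,\frac{t_+^{8p+1}}{(8p+1)!}
\]
to $G^t(\Psi^t)$. The edges joining $B^0$ to $B^D$ are the middle edges of the paths with $2p+1$ edges from $0$ to $D$. In \eqref{jump}, the paths to the end in $B^0$ all start from $0$, and those to the end in $B^D$ all start from $D$. Therefore the sum of $w(e)J(x)J(x+L_i)$ over these edges is $S$. The result follows from \eqref{value}.
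\end{proof}

\begin{Thm}\label{ThEnergy}
The minimal free energy has the following properties.
\begin{itemize}
\item[a)] If all the ratios $L_i/L_1$ are rational, then $F^{\min}$ is real analytic on $(L_m,\infty)$ outside a discrete set. If $m=2$, the same holds on $(L_2,L_1+L_2)$ for any diameters.
\item[b)] If $m\geq2$ and $L_1,\dots,L_m$ are rationally independent, then $F^{\min}$ is of class $C^\infty$ on no open subinterval of $(\max\{L_1+L_2,L_m\},\infty)$. More precisely, if $D=a_1L_1-a_2L_2$ lies in this half-line, with integers $a_1,a_2\geq0$ whose sum $d$ is odd, then $F^{\min}$ is of class $C^{4d-3}$ in no neighborhood of $D$.
\end{itemize}
\end{Thm}

\begin{proof}
a) Let $D'$ be in the stated interval. If $D\leq D'$ and a path joins $0$ to $D$ in the graph on $[0,D]$, then $D$ is a breaking point for the distance $D'$. By Proposition~\ref{PrFinite}, such distances $D$ form a discrete set.

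Let $D$ be outside this set. Then $B$ is the disjoint union of the finite components of $0$ and $D$. Put $\theta=0$ on the first and $\theta=1$ on the second. Between consecutive points $b<b'$ of $B$, put
\[
\theta(x)=\theta(b)+(\theta(b')-\theta(b))\,\vartheta\Big(\frac{x-b}{b'-b}\Big),
\]
where $\vartheta$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. Translation by $L_i$ maps $B\cap I_i$, which contains the endpoints of $I_i$, onto $B\cap[L_i,D]$, and it preserves the components. Hence $\theta(x+L_i)=\theta(x)$ on $I_i$, and all the deformed shifts are translations. By \eqref{Gt}, $G^t(\Psi)$ is then analytic in $(t,\Psi)$. Since $G_D''(\Phi)$ is invertible, the analytic implicit function theorem gives a critical point of $G^t$ depending analytically on $t$. It is the minimum, by convexity, and \eqref{value} shows that $F^{\min}$ is analytic near $D$.

b) Since $D>L_1$, we have $d=2p+1$ with $p\geq1$. By Proposition~\ref{PrPaths} with $q=2$ and $x=D$, the shortest paths from $0$ to $D$ have $d$ edges, and they all satisfy $z(\gamma)=z^*(\gamma)=z_1$. So \eqref{expansion} holds with
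\[
S=z_1^{-2}\sum_\gamma w(\gamma)>0.
\]
Thus $F^{\min}$ has no Taylor expansion of order $8p+1=4d-3$ at $D$. Finally, these distances are dense, since they include all the numbers $L_1+2(b_1L_1-b_2L_2)$, with integers $b_1,b_2\geq0$, that lie in the half-line.
\end{proof}

The pressure is $-(F^{\min})'(D)$. Hence in case b) there is no interval of the half-line on which it is a $C^\infty$ function.

\section{Approximation of the minimum}

A \emph{piecewise polynomial of size at most $M$} on an interval is given by a subdivision into finitely many \emph{pieces} and by polynomials of degrees $d_1,d_2,\dots\geq0$ on them, with $\sum_l(d_l+1)\leq M$. The knots and the degrees are free, and no continuity is required. The class therefore contains the functions produced by adaptive $h$-, $p$- and $hp$-discretizations with at most $M$ coefficients.

For the lower bound, the breaking points of low level must be well separated. We assume that there are $c_0,\mu>0$ such that
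\begin{equation}\label{dio}
\Big|b_0D+\sum_{i\leq m}b_iL_i\Big|\geq c_0\Big(1+\sum_{i\leq m}|b_i|\Big)^{-\mu}
\quad\text{for all non-zero }b\in\{0,1\}\times\mathbb Z^m .
\end{equation}
This implies that the diameters are rationally independent and that $D\notin\mathbb L$. Conversely, these two properties imply \eqref{dio} when $L_1,\dots,L_m,D$ are algebraic numbers in some unit, by Liouville's inequality. By the Borel--Cantelli lemma, \eqref{dio} also holds for almost every $(L_1,\dots,L_m,D)$.

The next lemma says that resolving a jump in a high derivative requires both a knot and a polynomial of high degree.

\begin{lem}\label{LeLocal}
Let $0<h\leq1$, $V=(y-h,y+h)$, and let $0\leq s<K\leq M$ be integers. Suppose that on the left and right halves of $V$ a function $f$ differs by at most $\eta$ from polynomials $P_-$ and $P_+$ of degree less than $K$. Let $v$ be a piecewise polynomial of size at most $M$ which either has no knot in $V$, or has degree less than $s$ on every piece meeting $V$. Then
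\[
|P_+^{(s)}(y)-P_-^{(s)}(y)|\leq22\,(2M^3)^Kh^{-s-1}\big(\|f-v\|_{L^1(V)}+\eta\big).
\]
\end{lem}

\begin{proof}
Put $\delta=\|f-v\|_{L^1(V)}+\eta$. On each half of $V$, the $L^1$ norm of $v-P_\pm$ is at most $\delta$. If $v$ has no knot in $V$, Lemma~\ref{LeMarkov} gives
\[
|v^{(s)}(y)-P_\pm^{(s)}(y)|\leq4(2M^2/h)^{s+1}\delta
\]
for both signs, and the claim follows.

In the other case, each half of $V$ contains an interval $H$ of length at least $h/M$ on which $v$ is a polynomial of degree less than $s$. Let $R$ be the polynomial equal to $P_\pm-v$ on $H$. It has degree less than $K$, and $R^{(s)}=P_\pm^{(s)}$. Expanding $R^{(s)}$ about a point of $H$ and using Lemma~\ref{LeMarkov}, we get
\[
|P_\pm^{(s)}(y)|\leq\sum_{j=0}^{K-s-1}4\Big(\frac{2M^3}h\Big)^{s+j+1}\frac{h^j}{j!}\,\delta\leq4e\,(2M^3)^Kh^{-s-1}\delta .
\]
Since $8e<22$, the claim follows again.
\end{proof}

\begin{Thm}\label{ThApprox}
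Let $m\geq2$. There are $c,C>0$ such that the following hold for all sufficiently large $M$.
\begin{itemize}
\item[a)] There is an admissible $v$, whose components are piecewise polynomials of size at most $M$, such that
\[
\max_i\|v_i-u_i\|_{L^\infty(I_i)}+F(v)-F^{\min}(D)\leq\exp(-cM^{1/m}\log M).
\]
\item[b)] Assume $D\geq L_1+L_m$ and \eqref{dio}. For every $i$ and every piecewise polynomial $v_i$ on $I_i$ of size at most $M$,
\[
\|v_i-u_i\|_{L^1(I_i)}\geq\exp(-CM^{1/m}\log M).
\]
If $v$ is admissible and has such a component, then also
\[
F(v)-F^{\min}(D)\geq\exp(-CM^{1/m}\log M).
\]
\end{itemize}
\end{Thm}

\begin{proof}
Let $B_k^i=(B_k\cup(B_k-L_i))\cap I_i$. This set contains the endpoints of $I_i$. By \eqref{ordu}, $u_i$ is $C^k$ between consecutive points of $B_k^i$. Consider an interval of length $h$ with no point of $B_k^i$ in its interior. By Proposition~\ref{PrCauchy}, the one-sided Taylor polynomial of $u_i$ of degree less than $k$ at either endpoint approximates $u_i$ on this interval with error at most
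\begin{equation}\label{taylor}
A(\Lambda h)^k .
\end{equation}

a) A point of $B_k$ has the form $\sum b_jL_j$ or $D+\sum b_jL_j$, with $\sum|b_j|\leq k$. Once $b_2,\dots,b_m$ are chosen, there are at most $D/L_1+1$ choices for $b_1$. So $B^i_k$ has at most $Ck^{m-1}$ points. We take these as knots, together with $k$ equally spaced points, and we use Taylor polynomials of degree less than $k$. The size is at most $Ck^m$, and the error is at most $\varepsilon=A(\Lambda D/k)^k$.

Adding a constant $O(\varepsilon)$ to the first component restores electroneutrality. For large $k$ the result is admissible, since the $u_i$ are bounded below. As $\nu(s)\leq(s-1)^2$, \eqref{gap} gives $F(v)-F(u)\leq C\varepsilon^2$. It remains to take for $k$ the integer part of a small multiple of $M^{1/m}$.

b) Fix $i$, and let $k=\lceil M^{1/m}\rceil$ and $\varepsilon=\|v_i-u_i\|_{L^1(I_i)}$. The interval $H_i$ has length at least $L_1$. So for each $(a_2,\dots,a_m)\in\{k+1,\dots,2k\}^{m-1}$ we can choose an integer $a_1>0$ such that
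\[
x=a_1L_1-a_2L_2-\dots-a_mL_m
\]
lies in the closure of $H_i$. By \eqref{dio}, $x$ is not an endpoint of $H_i$, and different choices of $(a_2,\dots,a_m)$ give different points. Also $k<|a|\leq C_0k$, for an integer $C_0$ independent of $k$. Proposition~\ref{PrNoCancel}, with $q=m$, now gives a set $Y$ of $k^{m-1}$ interior points $y$ of $I_i$, each with an order $s$ such that
\[
4k<s\leq4C_0k,\qquad\big|[u_i^{(s)}](y)\big|\geq\kappa^{C_0k}.
\]

Put $K=20C_0k$, $\beta=\max\{8,\mu+1\}$ and $h=M^{-\beta}$. Then $s+1\leq K/4$ and $Y\subseteq B_K^i$. By \eqref{dio}, distinct points of $B^i_K$ are at distance at least $c_0(2K+2)^{-\mu}$. Since $K=O(\sqrt M)$, for large $M$ this distance exceeds $2h$, and $K\leq M$. The intervals $V_y=(y-h,y+h)$, $y\in Y$, are then disjoint and contained in $I_i$. By \eqref{taylor}, $u_i$ satisfies the hypothesis of Lemma~\ref{LeLocal} on each of them, with $\eta=A(\Lambda h)^K$.

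Suppose that every $V_y$ contains a knot of $v_i$ and meets a piece of degree greater than $4k$. A piece cannot meet three of these intervals, since the middle one would then contain no knot. So there are at least $k^{m-1}/2$ pieces of degree greater than $4k$, and the size of $v_i$ is at least $2k^m>M$. This is impossible.

Hence Lemma~\ref{LeLocal} applies at some $y\in Y$, and it gives
\[
\kappa^{C_0k}\leq22\,\big(2M^{3+\beta/4}\big)^K\varepsilon+22A\,\big(2\Lambda M^{3-3\beta/4}\big)^K .
\]
As $3-3\beta/4\leq-3$, the last term is at most $\kappa^{C_0k}/2$ for large $M$. Therefore
\[
\varepsilon\geq\tfrac1{44}\,\kappa^{C_0k}\big(2M^{3+\beta/4}\big)^{-K}\geq\exp(-CM^{1/m}\log M).
\]

Finally, let $v$ be admissible and $\Delta=F(v)-F(u)$. Since $\nu(s)\geq(\sqrt s-1)^2$, \eqref{gap} gives $\|\sqrt{v_i}-\sqrt{u_i}\|_2^2\leq\Delta$. By the Cauchy--Schwarz inequality,
\[
\varepsilon\leq\sqrt\Delta\,\big(\sqrt\Delta+2\|u_i\|_1^{1/2}\big).
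\]
So $\Delta\geq c\min\{1,\varepsilon^2\}$, and the last assertion follows after increasing $C$.
\end{proof}

By contrast, when $B$ is finite the error $e^{-cM}$ is attainable. It suffices to use \eqref{taylor} on a fixed subdivision that contains the breaking points and has pieces shorter than $1/(2\Lambda)$.

\section{Examples}

\subsection{One diameter}

In each of the three numerical tests of \cite{ABMM}, all the spherical ions have radius $1\,\mathrm{nm}$. The concentrations are therefore piecewise analytic, and they can be approximated with error $e^{-cM}$.

They need not be globally smooth. Test~2 has one type of nanoparticles, one type of point-like ions and $D=20\,\mathrm{nm}$. The points $2\,\mathrm{nm}$ and $4\,\mathrm{nm}$ have levels $1$ and $2$, and at the first of them $J=z_1u_1(0)\neq0$. So the third derivative of the salt concentration jumps at $2\,\mathrm{nm}$, and the fourth derivative of the concentration of the nanoparticle centers jumps at $3\,\mathrm{nm}$.

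\subsection{Two diameters}

Take Test~1 of \cite{ABMM}, which has two types of nanoparticles of valences $\mp12$, and change the second radius from $1\,\mathrm{nm}$ to $\sqrt2\,\mathrm{nm}$. By Theorem~\ref{ThEnergy}, $F^{\min}$ is analytic outside a discrete set for $2\sqrt2\,\mathrm{nm}<D<(2+2\sqrt2)\,\mathrm{nm}$, and it is $C^\infty$ on no interval of larger distances.

For $D=21\,\mathrm{nm}$, condition \eqref{dio} holds because $21\notin2\mathbb Z+2\sqrt2\,\mathbb Z$. Both concentrations are then nowhere $C^\infty$, and the best error with $M$ coefficients lies between $\exp(-C\sqrt M\log M)$ and $\exp(-c\sqrt M\log M)$.

\section{Conclusion}

The essential boundedness proved in \cite{ABMM} improves to $C^{3,1}$ for the spherical ions. In general it improves neither to $C^4$ nor to $C^\infty$ on any subinterval, and the minimal free energy can be nowhere $C^\infty$ on a half-line of distances. For two incommensurable diameters, the loss of piecewise analyticity occurs at the sum of the diameters. The singularities lie in high derivatives, so they matter for high-order discretizations. Under the assumptions of Theorem~\ref{ThApprox}, they rule out exponential convergence of piecewise polynomials and fix the exponent $1/m$.

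We have not determined the exact threshold for $m\geq3$, where $D>L_1+L_2$ is only shown to be sufficient. Nor have we decided whether the concentrations are nowhere smooth at all of the countably many distances $D\in\mathbb L$ above the threshold, where singularities coming from the two planes may cancel.

\appendix

\section{An inequality for polynomials}

Markov's inequality (see \cite[Chapter~4]{DL}) states that a polynomial $R$ of degree at most $n$ on a compact interval $H$ satisfies $\|R'\|_\infty\leq2n^2|H|^{-1}\|R\|_\infty$. We use the following standard consequence.

\begin{lem}\label{LeMarkov}
If $R$ has degree at most $n$, $n\geq1$, then for all $j\geq0$
\[
\|R^{(j)}\|_{L^\infty(H)}\leq4\Big(\frac{2n^2}{|H|}\Big)^{j+1}\|R\|_{L^1(H)} .
\]
\end{lem}

\begin{proof}
By Markov's inequality, $|R|\geq\|R\|_\infty/2$ on a subinterval of length $|H|/(4n^2)$ adjacent to a maximum point of $|R|$. This proves the case $j=0$. Applying Markov's inequality $j$ times gives the general case.
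\end{proof}

\end{document}
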